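# Learning Coverage Functions from Value Queries Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone submodular function on $n$ items can be learned on every input, within a factor $\tilde O(\sqrt n)$, from polynomially many value queries. This factor is essentially optimal. Coverage functions form a much more structured class and admit small, nearly exact summaries. However, those summaries are built from an explicit representation, and with value queries alone the best known factor has remained $\tilde O(\sqrt n)$. We show that coverage functions are polynomially easier to learn: a deterministic polynomial-time algorithm approximates any coverage function everywhere within a factor $O(n^{1/3}\log^{5/3}n)$. Our central tool is *pairwise overlap*. A set that is worth much less than the sum of its items must contain many overlapping pairs, and these pairs can be measured before the set is known. We also prove that the factor drops to $1+\varepsilon$ when the elements have a bounded number of distinct frequencies, however many elements there are.

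## 1 Introduction

Coverage functions measure how much of a population is reached by a collection of items. Examples include the share of customers who accept some product in an assortment, the probability that a disjunction is satisfied, and the influence of a seed set in a network [14]. The population is often hidden and exponentially large. A learner then has access only to *value queries*: it names a set of items and receives its value. Its goal is to predict the values of all $2^n$ sets after polynomially many queries.

For monotone submodular functions, this problem is well understood. Goemans, Harvey, Iwata and Mirrokni [11] achieve the factor $O(\sqrt n\log n)$ and prove a lower bound of $\Omega(\sqrt n/\log n)$. For coverage functions there is reason to expect more, since Badanidiyuru et al. [1] show that each one is within a factor $1+\varepsilon$ of a coverage function with polynomially many elements. Their construction, however, samples elements of the population, which a value oracle does not supply. To our knowledge, it has been open whether value queries give any polynomial improvement over $\sqrt n$ for this class.

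The lower bound for submodular functions hides a set whose value is unexpectedly small, although all its small subsets look ordinary. A coverage function cannot hide a set in this way. If many items fit inside a small part of the population, then pairs of them must overlap. We use this fact to precompute polynomially many sets from which every set of small value can be covered cheaply.

**Our results.** Section 2 defines the model. In Section 3 we resolve the question above: Theorem 1 learns every coverage function within a factor $O(n^{1/3}\log^{5/3}n)$, deterministically and in polynomial time. It holds more generally for second-order supermodular functions. Theorem 2 achieves the factor $1+\varepsilon$ when the number of items covering an element takes only boundedly many values. Theorem 3 shows that estimates based on covers, like those of Theorem 1, cannot achieve an exponent below $1/4$. Section 4 gives the main algorithm, and all proofs appear in Appendix A. We do not determine the optimal factor for general coverage functions.

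**Related work.** Earlier work on learning these functions follows four directions.

*Approximating general submodular functions everywhere* [8, 11, 17]. Cohavi and Dobzinski [8] obtain the factor $\tilde O(\sqrt n)$ with $\tilde O(n^{3/2})$ queries. The lower bounds of [11, 17] rule out a better exponent for any method that uses only monotonicity and submodularity.

*Compressing or reconstructing a coverage function.* The size of accurate sketches is studied in [1, 5]. Chakrabarty and Huang [4] recover a coverage function exactly from value queries, but the number of queries grows with the number of elements. Our bounds do not depend on that number.

*Learning from random examples* [2, 3, 9]. These works study prediction on most inputs from a distribution, or optimization from such examples. We require accuracy on every input.

*Finding sets with a small union.* Chlamtáč, Dinitz and Makarychev [6] approximate Minimum $k$-Union in an explicit set system. They set aside elements of high degree, pass to neighborhoods, and compute least-expanding sets. Our algorithm has analogues of these three steps. It must carry them out without seeing any element, and it must cover every set of small value rather than find one.

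## 2 Our Approach

**Notation.** The items are $[n]$, with $n\ge2$. We identify an *element* of the population with the nonempty set $x\subseteq[n]$ of items that cover it, and give it a weight $\mu(x)\ge0$. The associated *coverage function* is
$$f(S)=\sum_{x:\,x\cap S\ne\emptyset}\mu(x).$$
The *frequencies* of $f$ are the sizes $|x|$ of the elements with $\mu(x)>0$. We write $A+i$ for $A\cup\{i\}$, $f(i)$ for $f(\{i\})$, and $f(B\mid A)$ for $f(A\cup B)-f(A)$. A value query returns $f(S)$ exactly. Running time counts queries, arithmetic operations and comparisons.

**Sketches.** The learner's output must answer all future requests without further access to $f$.

**Definition 1 (Sketch).** An *$\alpha$-sketch* of $f$ is a data structure of polynomial size that, given any $S\subseteq[n]$, returns in polynomial time a number $\hat f(S)$ with
$$f(S)\le\hat f(S)\le\alpha f(S).$$

**Pairwise overlap.** The overlap of items $i$ and $j$ given a set $A$ is
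$$G^A_{ij}=f(A+i)+f(A+j)-f(A+i+j)-f(A).$$
It is symmetric in $i$ and $j$, and equals $f(j\mid A)-f(j\mid A+i)$. If $f$ is monotone and submodular, then $0\le G^A_{ij}\le G^A_{ii}=f(i\mid A)$. We need one more property, whose name comes from Korula, Mirrokni and Zadimoghaddam [15].

**Definition 2 (Second-order supermodularity).** A monotone submodular function with $f(\emptyset)=0$ is *second-order supermodular* if $G^A_{ij}\ge G^B_{ij}$ whenever $A\subseteq B$ and $i,j\notin B$ are distinct.

Every coverage function has this property, because $G^A_{ij}$ is the weight of the elements that contain $i$ and $j$ and avoid $A$.

**Cover sketches.** If $S\subseteq A\cup B_1\cup\dots\cup B_m$, then monotonicity and submodularity give
$$f(S)\le f(A)+\sum_{t=1}^m f(B_t\mid A).\tag{1}$$
A *cover sketch with family $\mathcal F$* is a sketch whose answer on each $S$ is the right-hand side of (1), for some cover of $S$ by sets $A,B_1,\dots,B_m\in\mathcal F$. Such a sketch never underestimates. The difficulty is to choose a small family $\mathcal F$ that serves every $S$.

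## 3 Theoretical Guarantees

We consider three questions. (i) *Are coverage functions easier to learn from value queries than general submodular functions?* (ii) *When do value queries give the same accuracy as an explicit representation?* (iii) *How accurate can a cover sketch be?*

### 3.1 Breaking the Square-Root Barrier

Our main result places no restriction on the number of elements, their weights or their frequencies.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given value queries to a second-order supermodular function on $n$ items, outputs an $\alpha$-sketch with*
$$\alpha=22\,n^{1/3}\ln^{5/3}(4n).$$
*In particular, this holds for every coverage function.*

The proof (Appendix A.1) balances three costs, which we describe up to logarithmic factors. Suppose $f(S)\le1$, and fix a parameter $R$. By conditioning on a set of value $n/R$, we ensure that the normalized overlaps of each item sum to at most $R$.

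Now suppose that the $s$ items of $S$ all have marginal value $\sigma$. Covering them one at a time costs $s\sigma$. Alternatively, their overlaps force many of them into a small neighborhood of a single item. Submodular minimization inside such neighborhoods gives a cover of cost $R/(s\sigma)$. One of these two costs is at most $\sqrt R$, and $n/R+\sqrt R$ is of order $n^{1/3}$ at $R=n^{2/3}$.

### 3.2 Nearly Exact Sketches with Few Frequencies

Suppose next that every element is covered by the same number $k$ of items. For constant $k$, inclusion–exclusion recovers all the weights. For $k=n/2$ there are exponentially many unknown weights, so exact recovery is impossible with polynomially many queries. Nevertheless, the function can be learned to any accuracy.

**Theorem 2.** *There is a randomized algorithm that, given $r\ge1$, $\varepsilon\in(0,1)$ and value queries to a coverage function $f$ with at most $r$ distinct frequencies, runs in time $n^{O(r)}/\varepsilon^2$ and outputs an explicit coverage function $\hat f$ with $O(n^2/\varepsilon^2)$ elements. With probability at least $1-2^{-n}$,*
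$$(1-\varepsilon)f(S)\le\hat f(S)\le(1+\varepsilon)f(S)\qquad\text{for all }S\subseteq[n].$$

The proof (Appendix A.2) turns the value oracle into an exact sampler of elements. The usual reduction from sampling to counting [13] would reveal an element one coordinate at a time. Here, each item found to cover the element would double the cost of the next step, through inclusion–exclusion.

We instead reveal, in random order, only the items that do *not* cover the element. All elements of a given frequency that are consistent with such a history generate it with the same probability. The distribution of the next item can therefore be computed from value queries. Importance sampling, as in [1], then gives $\hat f$.

### 3.3 Limits of Cover Sketches

The sketch in Theorem 1 is a cover sketch. No choice of family can make sketches of this kind nearly exact.

**Theorem 3.** *For infinitely many $n$ there is a coverage function on $n$ items with the following property. For every constant $c$, each cover sketch with $|\mathcal F|\le n^c$ has approximation factor $\Omega_c(n^{1/4}/\log n)$.*

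The proof (Appendix A.3) uses the function that counts the vertices touched by a set of edges in a complete graph. A random clique has small value but no cheap cover from a fixed small family.

## 4 Implementation via Conditioning and Covering

We now describe the algorithm of Theorem 1. Set
$$L=\ln(4n),\qquad R=(n/L)^{2/3}.$$
The algorithm builds one structure for each threshold in
$$\mathcal T=\{2^\ell f(i):\ f(i)>0,\ \ell=0,1,\dots,\lceil\log_2n\rceil\}.$$
Fix $\tau\in\mathcal T$ and divide $f$ by $\tau$, so that the threshold is $1$. Let $V=\{i:f(i)\le1\}$.

**Conditioning.** Given $A\subseteq V$, write $\sigma_i=f(i\mid A)$, and call $i\in V$ *live* if $\sigma_i>1/n$. For live items $i$ and $j$, possibly equal, define
$$\kappa_{ij}=\frac{G^A_{ij}}{\sigma_i\sigma_j}.$$
Start with $A=\emptyset$. While some live $i$ satisfies $\sum_{j\text{ live}}\kappa_{ij}>R$, add $i$ to $A$ and recompute these quantities. A live item is not in $A$, so there are at most $n$ steps. In the rest of the algorithm, all quantities refer to the final $A$, and $g(B)=f(B\mid A)$.

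**Building the family.** For a live item $i$ and $\theta>0$, define the neighborhood
$$N(i,\theta)=\{j\text{ live}:\kappa_{ij}\ge\theta\}.$$
There are at most $n^2$ distinct nonempty neighborhoods. For each such neighborhood $N$ and each $k\in[n]$, compute a set
$$B(N,k)\in\operatorname*{arg\,min}_{B\subseteq N}\Bigl(g(B)-\frac{2|B|}{k}\Bigr).$$
The objective is submodular, and a submodular function given by a value oracle can be minimized deterministically in strongly polynomial time [12, 16].

Let $\mathcal B$ consist of these sets and all singletons from $V$. Store $V$, $f(A)$, and every $B\in\mathcal B$ together with $g(B)$.

**Evaluating a set.** If $S\not\subseteq V$, set $U_\tau(S)=\infty$. Otherwise, let $T$ be the set of live items in $S$. While $T\ne\emptyset$, choose a set $B\in\mathcal B$ that meets $T$ and minimizes $g(B)/|B\cap T|$, and replace $T$ by $T\setminus B$. Then set
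$$U_\tau(S)=\tau\Bigl(f(A)+\sum_{j\in S\text{ not live}}g(j)+\sum_{B\text{ chosen}}g(B)\Bigr),\tag{2}$$
where the factor $\tau$ restores the original scale.

The sketch returns $0$ if $f(i)=0$ for all $i\in S$. Otherwise it returns $\hat f(S)=\min_{\tau\in\mathcal T}U_\tau(S)$.

## 5 Discussion

Three limitations of these results deserve mention.

First, Theorem 1 separates coverage functions from general submodular functions, but we have no matching query lower bound. Our results leave open even a constant factor with polynomially many queries. For cover sketches, Theorems 1 and 3 place the optimal exponent between $1/4$ and $1/3$.

Second, our statements concern exact value queries. Exactness is central to the sampler in Theorem 2, which takes ratios of quantities that may be exponentially small. That argument does not extend to values estimated by simulation.

Finally, the two algorithms exploit different structure. The function in Theorem 3 has a single frequency, so Theorem 2 learns it almost exactly even though it defeats every small cover sketch. A general exponent below $1/4$ would require an estimate that is not of the form (1).

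## A Deferred Proofs

### A.1 Proof of the Cube-Root Guarantee (Theorem 1)

Fix a threshold and use the normalization of Section 4. The function $g=f(\cdot\mid A)$ is monotone and submodular, with $g(\emptyset)=0$ and $g\le f$. We first bound the cost of conditioning.

**Lemma 1.** *The final set $A$ satisfies $f(A)\le2nL/R$. Moreover, $|N(i,\theta)|\le R/\theta$ for every live $i$ and every $\theta>0$.*

*Proof.* Consider the potential
$$\Phi(A)=\sum_{j\in V}\ln\bigl(1+n f(j\mid A)\bigr).$$
It is nonnegative, and $\Phi(\emptyset)\le n\ln(1+n)\le nL$.

Adding a live item $i$ changes each marginal $\sigma_j$ to $\sigma_j-G^A_{ij}$, so no term of $\Phi$ increases. If $j$ is live, then $n\sigma_j>1$, and its term decreases by
$$\ln(1+n\sigma_j)-\ln(1+n\sigma_j-nG^A_{ij})\ \ge\ \frac{nG^A_{ij}}{1+n\sigma_j}\ \ge\ \frac{G^A_{ij}}{2\sigma_j}\ =\ \frac{\sigma_i\kappa_{ij}}2.$$
By the choice of $i$, the potential therefore decreases by at least $\sigma_iR/2$, while $f(A)$ increases by exactly $\sigma_i$. Summing over all steps gives $f(A)R/2\le nL$.

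At termination, each live $i$ has $\sum_{j\text{ live}}\kappa_{ij}\le R$. The summands are nonnegative, so at most $R/\theta$ of them are at least $\theta$. ∎

The next lemma is a standard property of parametric submodular minimization (see [10]).

**Lemma 2.** *The set $B=B(N,k)$ satisfies $g(B)\le2|N|/k$. For every $T\subseteq N$ with $g(T)\le1$, it also satisfies $|T\setminus B|\le k/2$.*

*Proof.* Comparing the objective at $B$ and at $\emptyset$ gives $g(B)\le2|B|/k\le 2|N|/k$. Comparing it at $B$ and at $B\cup T$ gives
$$\frac{2|T\setminus B|}{k}\le g(B\cup T)-g(B)\le g(T)\le1.\qquad∎$$

We now show that $\mathcal B$ always contains a set of low cost per item covered. Let $\rho=8L\sqrt R=8n^{1/3}L^{2/3}$, and note that $\rho\ge2$.

**Lemma 3.** *Let $T$ be a nonempty set of live items with $g(T)\le1$. Then some $B\in\mathcal B$ meets $T$ and satisfies*
$$\frac{g(B)}{|B\cap T|}\le\frac{\rho}{|T|}.$$

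*Proof.* Let $s=|T|$ and $\sigma=\min_{j\in T}\sigma_j$, so that $1/n<\sigma\le1$. If $\sigma\le\rho/s$, a singleton suffices. Assume from now on that $\sigma>\rho/s\ge2/s$.

**1. The items of $T$ overlap.** Take any $Q=\{j_1,\dots,j_q\}\subseteq T$, and let $A_b=A\cup\{j_1,\dots,j_b\}$, with $A_0=A$. Telescoping twice and then applying Definition 2 gives
$$g(Q)=\sum_{b=1}^q f(j_b\mid A_{b-1})=\sum_{b=1}^q\Bigl(\sigma_{j_b}-\sum_{a<b}G^{A_{a-1}}_{j_aj_b}\Bigr)\ge\sum_{j\in Q}\sigma_j-\frac12\sum_{\substack{i,j\in Q\\ i\ne j}}G^A_{ij}.$$
Now let $Q$ contain each $j\in T$ independently with probability $2/(s\sigma_j)$, which is less than $1$. Since $g(Q)\le g(T)\le1$, taking expectations yields
$$1\ \ge\ 2-\frac{2}{s^2}\sum_{\substack{i,j\in T\\ i\ne j}}\kappa_{ij}.$$
Hence $\sum_{i,j\in T}\kappa_{ij}\ge s^2/2$. Fix $i\in T$ with $\sum_{j\in T}\kappa_{ij}\ge s/2$.

**2. A neighborhood contains many items of $T$.** Let $c(\theta)=|T\cap N(i,\theta)|$. For $j\in T$, the bound $G^A_{ij}\le\sigma_i$ gives $\kappa_{ij}\le1/\sigma_j\le1/\sigma$. Therefore
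$$\int_0^{1/\sigma}c(\theta)\,d\theta=\sum_{j\in T}\kappa_{ij}\ge\frac s2.$$
The interval $(0,1/4)$ contributes at most $s/4$, so $[1/4,1/\sigma]$ contributes at least $s/4$. On the other hand,
$$\int_{1/4}^{1/\sigma}\frac{s}{4L\theta}\,d\theta=\frac{s\ln(4/\sigma)}{4L}<\frac s4.$$
It follows that some $\theta\in[1/4,1/\sigma]$ has $c(\theta)\ge s/(4L\theta)$. Fix this $\theta$, and set $N=N(i,\theta)$ and $k=c(\theta)\in[n]$.

**3. Half of these items are covered cheaply.** Let $B=B(N,k)$. Applying Lemma 2 to $T\cap N$, which has size $k$, gives $|B\cap T|\ge k/2$ and $g(B)\le2|N|/k$. By Lemma 1, $|N|\le R/\theta$. Thus
$$\frac{g(B)}{|B\cap T|}\le\frac{4|N|}{k^2}\le\frac{4R}{\theta}\cdot\frac{16L^2\theta^2}{s^2}=\frac{\rho^2\theta}{s^2}\le\frac{\rho^2}{\sigma s^2}<\frac\rho s,$$
where the last step uses $\sigma>\rho/s$. ∎

To finish the proof of the theorem, suppose that $f(S)\le1$ in the normalized scale. Then $S\subseteq V$, and every set $T$ that arises during evaluation satisfies $g(T)\le f(S)\le1$.

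We apply the usual analysis of greedy set cover [7]. Write $H_m=\sum_{t=1}^m1/t$. By Lemma 3, the set $B$ chosen when $T$ remains has cost
$$g(B)\le\rho\,\frac{|B\cap T|}{|T|}\le\rho\bigl(H_{|T|}-H_{|T\setminus B|}\bigr).$$
These bounds telescope, so the chosen sets cost at most $\rho H_n\le\rho L$ in total. The items that are not live cost at most $n\cdot(1/n)=1$. Substituting into (2) and using Lemma 1,
$$\frac{U_\tau(S)}{\tau}\le\frac{2nL}{R}+1+8L^2\sqrt R=10\,n^{1/3}L^{5/3}+1\le11\,n^{1/3}L^{5/3}.\tag{3}$$

Return to the original scale, and let $S$ be arbitrary. If all its items have value zero, then $f(S)=0$ and the sketch is exact. Otherwise, let $i$ be an item of $S$ with the largest value. Since $f(i)\le f(S)\le nf(i)$, some $\tau\in\mathcal T$ satisfies $f(S)\le\tau\le2f(S)$. For this threshold, (3) gives
$$\hat f(S)\le U_\tau(S)\le22\,n^{1/3}L^{5/3}f(S).$$
Conversely, (1) gives $U_\tau(S)\ge f(S)$ for every threshold, so $\hat f(S)\ge f(S)$.

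There are $O(n\log n)$ thresholds. Each requires at most $n$ conditioning steps and $n^3$ submodular minimizations, and stores $O(n^3)$ sets with their values. Construction and evaluation therefore take polynomial time. ∎

### A.2 Proof of the Sampling Guarantee (Theorem 2)

For $A\subseteq[n]$, let $z(A)=f([n])-f(A)$. This is the weight of the elements that avoid $A$. Let $z_k(A)$ be the weight of those among them that have frequency $k$.

**1. Separating the frequencies.** An element of frequency $k$ that avoids $A$ also avoids exactly $\binom{n-|A|-k}{t}$ of the $t$-subsets of $[n]\setminus A$. Hence
$$\sum_{\substack{Q\subseteq[n]\setminus A\\|Q|=t}}z(A\cup Q)=\sum_{k=1}^n\binom{n-|A|-k}{t}z_k(A).$$
We may read the binomial coefficient as a polynomial in $k$, because $z_k(A)=0$ whenever $k>n-|A|$. This polynomial has degree exactly $t$, so the choices $t=0,\dots,2r$ span all polynomials of degree at most $2r$. For any such polynomial $P$, we can therefore compute $\sum_kP(k)z_k(A)$ in time $n^{O(r)}$.

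A set $K\subseteq[n]$ contains all the frequencies of $f$ if and only if
$$\sum_k z_k(\emptyset)\prod_{\ell\in K}(k-\ell)^2=0.$$
By trying all sets of size at most $r$, we find such a $K$. For $k\in K$, take $P$ to be the Lagrange polynomial that equals $1$ at $k$ and vanishes on the rest of $K$. This computes $z_k(A)$, for any $A$, in time $n^{O(r)}$.

Consequently, we can also compute
$$z_{k,i}(A)=z_k(A)-z_k(A+i),$$
which is the weight of the elements of frequency $k$ that contain $i$ and avoid $A$.

**2. Sampling an element.** Fix $i$ with $f(i)>0$. We generate an element $x\ni i$ with probability exactly $\mu(x)/f(i)$.

First choose $k\in K$ with probability $z_{k,i}(\emptyset)/f(i)$. Start with $A=\emptyset$. While $|A|<n-k$, add to $A$ an item $j\notin A$ chosen with probability
$$\frac{z_{k,i}(A+j)}{(n-k-|A|)\,z_{k,i}(A)}.\tag{4}$$
Every element counted by $z_{k,i}(A)$ avoids exactly $n-k-|A|$ items outside $A$, so these probabilities sum to $1$. Also, $z_{k,i}(A)$ stays positive throughout. At the end, output $x=[n]\setminus A$.

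Fix a set $x\ni i$ of size $k$ with $\mu(x)>0$, and an ordering of its complement. The probabilities (4) along this ordering telescope to
$$\frac{z_{k,i}([n]\setminus x)}{(n-k)!\,z_{k,i}(\emptyset)}=\frac{\mu(x)}{(n-k)!\,z_{k,i}(\emptyset)},$$
because $x$ is the only set of size $k$ that avoids $[n]\setminus x$. Summing over the $(n-k)!$ orderings and multiplying by the probability of choosing $k$ gives $\mu(x)/f(i)$.

**3. Building the sketch.** Let $m=\lceil6n/\varepsilon^2\rceil$. For each $i$ with $f(i)>0$, draw $m$ independent elements by Step 2. For an element $x$ of positive weight, define
$$\lambda(x)=\sum_{j\in x}\frac1{f(j)}.$$
Give each sampled element $x$ the weight $1/(m\lambda(x))$, and let $\hat f$ be the resulting coverage function. It has at most $nm$ elements and is computed in time $n^{O(r)}/\varepsilon^2$.

The expected number of times that $x$ is drawn is $m\mu(x)\lambda(x)$. Hence $\mathbb E[\hat f(S)]=f(S)$ for every $S$. If $f(S)=0$, then $\hat f(S)=0$ with probability $1$.

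Suppose $f(S)>0$. If a sampled element $x$ contains some $j\in S$, then $\lambda(x)\ge1/f(j)\ge1/f(S)$. Thus $m\hat f(S)/f(S)$ is a sum of independent random variables in $[0,1]$ with total mean $m$. The Chernoff bound gives
$$\Pr\bigl[|\hat f(S)-f(S)|>\varepsilon f(S)\bigr]\le2e^{-\varepsilon^2m/3}\le2e^{-2n}.$$
A union bound over all $S$ bounds the failure probability by $2^{n+1}e^{-2n}$, which is at most $2^{-n}$ for $n\ge2$. ∎

### A.3 Proof of the Cover Lower Bound (Theorem 3)

Let the items be the $n=\binom v2$ edges of the complete graph on $v$ vertices. For an edge set $B$, let $\Gamma(B)$ be the set of vertices it touches, and define $f(B)=|\Gamma(B)|$. This is a coverage function whose elements are the vertices, and $f(B\mid A)=|\Gamma(B)\setminus\Gamma(A)|$.

Fix a family $\mathcal F$ with $|\mathcal F|\le n^c$, and let $\lambda=\max\{36,(2c+1)\log_2n\}$. Choose a vertex set $K$ by including each vertex independently with probability $1/\sqrt v$. For large $v$, the following hold simultaneously with positive probability:

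1. $\sqrt v/2\le|K|\le2\sqrt v$.
2. $|K\setminus\Gamma(A)|\ge\sqrt v/4$ for every $A\in\mathcal F$ with $f(A)\le v/2$.
3. $|K\cap W|\le\max\{6|W|/\sqrt v,\ \lambda\}$ for every set $W=\Gamma(B)\setminus\Gamma(A)$ with $A,B\in\mathcal F$.

Indeed, by the Chernoff bound, the first two fail with probability at most $(n^c+2)e^{-\Omega(\sqrt v)}$. A binomial variable $X$ satisfies $\Pr[X\ge t]\le2^{-t}$ whenever $t\ge6\,\mathbb E X$, so the third fails with probability at most $n^{2c}2^{-\lambda}\le1/n$.

Fix such a $K$, and let $S$ be the set of edges inside $K$. Then $0<f(S)\le2\sqrt v$. Consider any cover of $S$ by $A,B_1,\dots,B_m\in\mathcal F$. If $f(A)>v/2$, its cost in (1) already exceeds $v/2$.

Otherwise, by property 2 and for large $v$, at least $v/64$ edges have both endpoints in $K\setminus\Gamma(A)$. None of these edges belongs to $A$, so the sets $B_t$ must cover them. Let $W_t=\Gamma(B_t)\setminus\Gamma(A)$. By property 3, the number of these edges in $B_t$ is at most
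$$|K\cap W_t|^2\le\max\Bigl\{\frac{36|W_t|^2}{v},\ \lambda|W_t|\Bigr\}\le\lambda|W_t|=\lambda f(B_t\mid A).$$
Hence $\sum_tf(B_t\mid A)\ge v/(64\lambda)$.

In both cases the sketch returns at least $v/(64\lambda)$ on $S$. Its approximation factor is therefore at least
$$\frac{\sqrt v}{128\lambda}=\Omega_c\!\left(\frac{n^{1/4}}{\log n}\right).\qquad∎$$
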